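# Empirical Process Results for Exchangeable Arrays at Every Order of Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical process of a dissociated exchangeable array is known to converge at the rate $\sqrt n$ under the entropy conditions used for i.i.d. data. We prove uniform limit theorems for what remains of this process when any hereditary family of its latent components vanishes or is subtracted. This gives a central limit theorem at the exact rate for every dimension and every form of degeneracy, and laws of large numbers with Marcinkiewicz–Zygmund rates. The central limit theorem holds when the entropy is integrable to the power $\gamma/2$, where $\gamma$ is a fractional covering number of the remaining components. No smaller power suffices, and every rational $\gamma\ge1$ occurs. Either uniform entropy or conditional brackets may be used, whereas ordinary brackets fail under degeneracy. In the non-degenerate case, we obtain an almost-sure linearization and a law of the iterated logarithm.

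**Keywords:** exchangeable arrays, empirical processes, degeneracy, bracketing, fractional covers.

## 1 Introduction

Observations on pairs or triples of units are dependent when they have units in common. How accurately their averages estimate a mean depends on which shared shocks matter. With $n$ units, shocks attached to single units produce errors of order $n^{-1/2}$. In many problems these shocks cancel, for instance when residuals of a network model are multiplied around triangles. In others they are subtracted, and the size of the remainder is at issue. Both situations call for limit theorems that are uniform over a class of functions and hold at faster rates.

Davezies, D'Haultfœuille and Guyonvarch (2021, henceforth DDG) prove in their Theorem 2.1 a uniform law of large numbers (LLN) and a uniform central limit theorem (CLT) for $k$-dimensional exchangeable arrays. They assume the usual uniform entropy or bracketing conditions. Their LLN has no rate, and the limit in their CLT is zero under degeneracy. Their Theorem 3.1 treats degeneracy for $k=2$, under a stronger uniform entropy condition; see also Hounyo, Lin and Song (2026). Chiang (2025) and Chen and Chiang (2026), building on Chiang, Kato and Sasaki (2023), give maximal inequalities for separately exchangeable arrays of any dimension. They control a projection on $r$ indices by a chaos of order $r$, which leads to the power $r/2$ of the entropy. The same power appears for degenerate U-processes (Nolan and Pollard, 1988; Arcones and Giné, 1993).

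We show that for arrays the correct power is in general not $r/2$. The latent components of an array are indexed by hypergraphs. The rate of the CLT is $n^{r/2}$, where $r$ is the smallest number of vertices of a remaining component. The power of the entropy is $\gamma/2$, where $\gamma\in[1,r]$ is the value of a fractional covering problem. For triangles, the power is $3/4$ instead of $3/2$. For every form of degeneracy, we construct a class showing that the power cannot be lowered. We also prove the CLT under a bracketing condition, which to our knowledge is new even for degenerate U-processes. The LLN and the CLT are the endpoints of a family of results for envelopes in $L^p$, $1\le p\le2$. Theorem 2.1 of DDG is the case where only the mean is subtracted and $p\in\{1,2\}$.

The results also strengthen that theorem when there is no degeneracy. Under either hypothesis of its CLT, the empirical process is almost surely within $o(1)$ of an i.i.d. empirical process. With uniform entropy, a moment of order $4/3$ is enough for this. Earlier almost-sure results concern single functions of arrays (Scott and Huggins, 1985; Davezies et al., 2022), or U-statistics and U-processes (Giné and Zinn, 1992; Arcones and Giné, 1993; Arcones, 1993).

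The proofs combine several classical ideas. We reduce to a partite array by averaging, as in Hoeffding (1963), and attach a random sign to every edge of a component. The resulting chaos is indexed by a fractional Cartesian product in the sense of Blei (2001), so its moments can grow more slowly than its degree suggests. For brackets we use the adaptive truncation of Ossiander (1987). The finite-dimensional limits have the form found by Janson and Nowicki (1991) for vertex and edge variables.

Section 2 states the main results, and Section 3 shows that their conditions are sharp. Appendix A presents four key lemmas. All proofs are in Appendix B.

## 2 The set up and main results

### 2.1 Set up

Fix $k\ge1$ and write $[k]=\{1,\dots,k\}$. Let $\mathbb I_k$ be the set of $k$-tuples of distinct positive integers, and $\mathbb I_{n,k}$ the set of those with entries in $[n]$.

**Assumption 1.** The variables $(Y_{\mathbf i})_{\mathbf i\in\mathbb I_k}$ take values in a standard Borel space $\mathcal Y$. Their joint law is invariant under relabelling of the units, and subarrays built on disjoint sets of units are independent.

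Let $\mathcal A$ be the family of nonempty subsets of $[k]$, and put $\mathbf i(A)=\{i_a:a\in A\}$. By the Aldous–Hoover–Kallenberg theorem (Kallenberg, 1989; Lemma 2.1 of DDG), there are independent uniform variables $U_J$, indexed by sets of units, and a measurable $\tau$ such that
$$Y_{\mathbf i}=\tau(\mathbf U_{\mathbf i}),\qquad \mathbf U_{\mathbf i}=(U_{\mathbf i(A)})_{A\in\mathcal A}.$$
We fix such a representation and identify a function $f$ on $\mathcal Y$ with $f\circ\tau$. For $h$ on $[0,1]^{\mathcal A}$, let $Ph$ be its integral and
$$\mathbb P_nh=\frac{(n-k)!}{n!}\sum_{\mathbf i\in\mathbb I_{n,k}}h(\mathbf U_{\mathbf i}).$$
We write $\|h\|_{Q,p}=(Q|h|^p)^{1/p}$ and $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$.

**Assumption 2.** The class $\mathcal F$ of measurable functions on $\mathcal Y$ has a finite measurable envelope $F$ with $PF<\infty$. Each of its elements is the pointwise limit of a sequence from a fixed countable subclass $\mathcal F_0$.

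A *hypergraph* is a subset $G$ of $\mathcal A$. Its elements are its *edges*, and their union is its vertex set $V(G)$. Let $P_Gh$ be obtained from $h$ by integrating out the coordinates $u_A$ with $A\notin G$. The Hoeffding decomposition of $h$ is
$$h=\sum_{G\subset\mathcal A}h_G,\qquad h_G=\sum_{G'\subset G}(-1)^{|G\setminus G'|}P_{G'}h.$$

A *pattern* is a nonempty family $\mathcal K$ of hypergraphs that is closed under deletion of edges and does not contain $\mathcal A$. It lists the components to be removed. We study
$$\mathbb R_nf=\mathbb P_n\Pi f,\qquad \Pi f=f-\sum_{G\in\mathcal K}f_G.$$
If $\mathcal K=\{\emptyset\}$, then $\mathbb R_n=\mathbb P_n-P$. The same holds almost surely on $\mathcal F$ if the class is *$\mathcal K$-degenerate*, meaning that $P_Gf=Pf$ almost everywhere for all $G\in\mathcal K$ and $f\in\mathcal F$.

We associate two numbers with a pattern:
$$r=\min_{G\notin\mathcal K}|V(G)|,\qquad
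\gamma=\max_{G\notin\mathcal K}\ \min\Big\{\sum_{A\in G}c_A:\ c_A\ge0,\ \sum_{a=1}^k\min\Big(1,\sum_{A\in G,\,A\ni a}c_A\Big)\ge r\Big\}.\tag{2.1}$$
The inner minimum is the total edge weight needed to cover $r$ vertices of $G$, counting partly covered vertices proportionally. Choosing one edge for each of $r$ vertices gives $\gamma\le r$. Considering a $G$ with exactly $r$ vertices gives $\gamma\ge1$. Table 1 lists examples, with $1\le s\le k$.

| $G\in\mathcal K$ if and only if | $r$ | $\gamma$ |
|---|---|---|
| $G=\emptyset$ | $1$ | $1$ |
| $G$ has fewer than $s$ vertices | $s$ | $s$ |
| every edge of $G$ has fewer than $s$ elements | $s$ | $1$ |
| some $s$-element subset of $[k]$ is not an edge of $G$ | $k$ | $k/s$ |

*Table 1: Four patterns.*

### 2.2 Uniform laws of large numbers and central limit theorems

Fix a pattern and $p\in[1,2]$, and let $\kappa=1-1/p$. Covering numbers $N$ refer to closed balls centered in $\mathcal F$. A bracket $[l,u]$ has *conditional size* at most $\eta$ if
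$$P_G(u-l)^p\le\eta^pP_GF^p\quad\text{almost everywhere, for all }G\in\mathcal K.$$
Let $N_{[\,]}^{\mathcal K,p}(\eta)$ be the least number of such brackets covering $\mathcal F$. For $\mathcal K=\{\emptyset\}$, these are ordinary $L^p(P)$ brackets.

**Assumption 3.** We have $PF^p<\infty$. One of the two following functions is finite on $(0,1]$ and satisfies $\int_0^1H(\eta)^{\gamma\kappa}d\eta<\infty$:

(i) $H(\eta)=1+\log\sup_QN(\eta\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})$, where $Q$ ranges over finitely supported probability measures;

(ii) $H(\eta)=1+\log N_{[\,]}^{\mathcal K,p}(\eta)$.

Conditional brackets are available when $|f_\theta-f_{\theta'}|\le d(\theta,\theta')F$ for a metric $d$. They are also available when $F$ is constant and, for each $G\in\mathcal K$, the law of $\tau(u)$ given $(u_A)_{A\in G}$ is bounded by a fixed finite measure $\mu$. In that case $L^p(\mu)$ brackets can be used.

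We now describe the limit. Let $(\psi_j)_{j\ge0}$ be an orthonormal basis of $L^2[0,1]$ made of bounded functions, with $\psi_0=1$. For $\ell\in\{0,1,\dots\}^{\mathcal A}$, put $\psi_\ell(u)=\prod_A\psi_{\ell_A}(u_A)$. Let $G_\ell=\{A:\ell_A\ne0\}$, where the edge $A$ carries the label $\ell_A$.

Let $(Z_\Gamma)$ be a centered Gaussian family indexed by connected labelled hypergraphs, such that $\mathbb EZ_\Gamma Z_{\Gamma'}$ is the number of label-preserving isomorphisms from $\Gamma$ to $\Gamma'$. Let $W_\ell$ be the Wick product of the $Z_\Gamma$ over the connected components $\Gamma$ of $G_\ell$. Define
$$\mathbb Wf=\sum_{\ell:\ G_\ell\notin\mathcal K,\ |V(G_\ell)|=r}P(f\psi_\ell)\,W_\ell.\tag{2.2}$$
The series converges in $L^2$ by Lemma A.4.

**Theorem 2.1.** *Let Assumptions 1–3 hold.*

1. *If $1\le p<2$, then $n^{r\kappa}\|\mathbb R_n\|_{\mathcal F}\to0$ in $L^1$. The convergence is also almost sure if Assumption 3(i) holds or if $p=1$.*
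2. *If $p=2$, then $n^{r/2}\mathbb R_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight version of $\mathbb W$.*
3. *If $1<p\le2$ and Assumption 3(i) holds, then for all $n\ge k$, with $C$ depending only on $k$,*
$$\mathbb E\|\mathbb R_n\|_{\mathcal F}\le Cn^{-r\kappa}\|F\|_{P,p}\int_0^1H(\eta)^{\gamma\kappa}d\eta.$$

The first row of Table 1, with $p=1$ and $p=2$, gives the two parts of Theorem 2.1 of DDG. For $p=1$, they use $L^1(Q)$ covering numbers. Finiteness of these at every radius is equivalent to finiteness of (i), as one sees by reweighting $Q$ by $F$ or by $\mathbf 1\{F>0\}/F$. For $1<p<2$, the same row gives their LLN the rate $n^{1-1/p}$.

The second row assumes nothing beyond the order of degeneracy, and gives the familiar power $r/2$ in the CLT. For $k=s=2$, this is the condition of Theorem 3.1 of DDG. The third row shows that the classical square-root integral can suffice at the rate $n^{s/2}$.

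To illustrate the last row, let $(X_{ij})$ be a dyadic array, and consider functions $\phi$ such that $\mathbb E[\phi(X_{12})\mid U_{\{1\}},U_{\{2\}}]=0$. The functions $\phi(X_{12})\phi(X_{23})\phi(X_{13})$ form a degenerate class for that row, with $k=3$ and $s=2$. If this class has a square-integrable envelope and $H(\eta)=O(\eta^{-\alpha})$, the CLT holds at the rate $n^{3/2}$ whenever $\alpha<4/3$. The power $r/2$ would require $\alpha<2/3$.

The pattern can always be chosen so that the limit is nonzero, unless $\mathbb P_n-P$ vanishes on $\mathcal F$. First average each $f$ over the $k!$ orderings of $\mathbf i$, enlarging $Y_{\mathbf i}$ accordingly. This leaves $\mathbb P_nf$ unchanged. Then take the largest $\mathcal K$ for which the averaged class is degenerate. Some coefficient in (2.2) is then nonzero. Isomorphic labellings have equal coefficients and equal $W_\ell$, and non-isomorphic ones have orthogonal $W_\ell$. Hence $\mathbb W\ne0$.

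### 2.3 Almost-sure linearization

We return to the usual process $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Define
$$\dot f(u)=\sum_{a=1}^k\Big(\mathbb E\big[f(Y_{(1,\dots,k)})\mid U_{\{a\}}=u\big]-Pf\Big).$$

**Theorem 2.2.** *Let $k\ge2$ and let Assumptions 1–2 hold. Suppose that either*

*(a) $PF^{4/3}<\infty$ and $\int_0^1\sup_Q\sqrt{\log N(\eta\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})}\,d\eta<\infty$, or*

*(b) $PF^2<\infty$ and $\int_0^1\sqrt{\log N_{[\,]}(\eta,\mathcal F,\|\cdot\|_{P,2})}\,d\eta<\infty$, with ordinary brackets.*

*Then*
$$\sup_{f\in\mathcal F}\Big|\mathbb G_nf-\frac1{\sqrt n}\sum_{i=1}^n\dot f(U_{\{i\}})\Big|\to0\quad\text{almost surely}.\tag{2.3}$$
*In particular, $\mathbb G_n$ converges weakly to a tight Gaussian process if and only if $\{\dot f:f\in\mathcal F\}$ is a Donsker class. If $PF^2<\infty$, then almost surely $\mathbb G_n/\sqrt{2\log\log n}$ is relatively compact in $\ell^\infty(\mathcal F)$, and its limit points are the maps $f\mapsto\int_0^1\dot fg$ with $\int_0^1g^2\le1$.*

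Thus (2.3) and the law of the iterated logarithm hold under the hypotheses of the CLT of DDG. Case (a) also allows observations with infinite variance. The exponent $4/3$, known from U-statistics (Giné and Zinn, 1992), cannot be lowered. Indeed, if the $Y_{ij}=Y_{ji}$ are i.i.d. symmetric $4/3$-stable and $f$ is the identity, then $\dot f=0$, while $\mathbb G_nf$ has a nonzero stable limit.

## 3 Sharpness of the conditions

### 3.1 The power of the entropy

**Theorem 3.1.** *For every $k$, every pattern $\mathcal K$ and every $p\in(1,2]$, there are an array satisfying Assumption 1 and a countable $\mathcal K$-degenerate class with $PF^p<\infty$ such that:*

1. *both functions $H$ of Assumption 3 satisfy $\int_0^1H(\eta)^\alpha d\eta<\infty$ for all $0<\alpha<\gamma\kappa$;*
2. *$n^{r\kappa}\|\mathbb P_n-P\|_{\mathcal F}$ is not bounded in probability.*

The class is built from a solution of the linear program dual to (2.1). For the triangle pattern, every remaining hypergraph is connected, so $\mathbb W$ is Gaussian. Even so, the square-root entropy integral does not ensure convergence, and the critical power is exactly $3/4$.

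### 3.2 Ordinary brackets

The conditioning in Assumption 3(ii) cannot be dropped when $r\ge2$, even for very small classes.

**Proposition 3.1.** *For every pattern with $r\ge2$, there are an array satisfying Assumption 1 and a countable $\mathcal K$-degenerate class bounded by $1$ such that $N_{[\,]}(\eta,\mathcal F,\|\cdot\|_{P,2})=O(\eta^{-2})$, but $n^{r/2}(\mathbb P_n-P)$ does not converge weakly in $\ell^\infty(\mathcal F)$.*

The reason is that a bracket of very small probability can contain all the observations involving one unit. Their share is of order $1/n$, which is negligible at the rate $\sqrt n$ but not at the rate $n$.

## 4 Conclusion

Two features of the latent components govern uniform limit theorems for exchangeable arrays. Their number of vertices sets the rate, and a fractional covering number sets the admissible entropy. Two points remain open. Theorem 3.1 identifies the optimal power of the entropy, but leaves room for logarithmic refinements. For $1<p<2$ under conditional bracketing, we prove convergence in $L^1$ only.

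## Appendix A. Key lemmas

Constants $C$ depend only on $k$. The symbol $\lesssim$ also allows dependence on $p$, $\mathcal F$ and the law of the array.

Split $[km]$ into sets $I_1,\dots,I_k$ of $m$ units each, and let $I=I_1\times\dots\times I_k$. Let $(\varepsilon_J)$ be independent Rademacher variables, independent of the $U_J$. Put
$$\mathbb Q_mh=\frac1{m^k}\sum_{\mathbf i\in I}h(\mathbf U_{\mathbf i}),\qquad
\mathbb S_m^Gh=\frac1{m^k}\sum_{\mathbf i\in I}h(\mathbf U_{\mathbf i})\prod_{A\in G}\varepsilon_{\mathbf i(A)}.$$
Note that $|\mathbb S_m^Gh|\le\mathbb Q_m|h|$. We write $\mathbb E_\varepsilon$ for integration over the signs, and $\mathbb P_m^\circ$ for the empirical measure of $m$ independent draws from $P$.

**Lemma A.1.** *Let $\mathcal H$ be a countable class with an integrable envelope, let $\Phi\ge0$ be convex and nondecreasing, and let $m=\lfloor n/k\rfloor$. Then*
$$\mathbb E\Phi(\|\mathbb R_n\|_{\mathcal H})\le\mathbb E\Phi(\|\mathbb Q_m\Pi\|_{\mathcal H})\le\max_{G\notin\mathcal K}\mathbb E\Phi(C\|\mathbb S_m^G\|_{\mathcal H}),\tag{A.1}$$
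$$\mathbb E\Phi(\|\mathbb Q_m\Pi\|_{\mathcal H})\le\mathbb E\Phi(C\|\mathbb Q_m-P\|_{\mathcal H})\le\mathbb E\Phi(C\|\mathbb P_m^\circ-P\|_{\mathcal H}).\tag{A.2}$$

The symmetrization lemma of DDG attaches one sign to each observation. Here there is one sign per edge, which is what allows the next bound.

**Lemma A.2.** *Let $G\notin\mathcal K$, $H\ge1$ and $\lambda=H^\gamma/m^r$. For any set $\mathcal G$ of at most $e^H$ functions,*
$$\Big(\mathbb E_\varepsilon\max_{g\in\mathcal G}|\mathbb S_m^Gg|^2\Big)^{1/2}\le C\sqrt\lambda\,\max_{g\in\mathcal G}\|g\|_{\mathbb Q_m,2}.$$

When all vertices are fully covered, the underlying moment bound is Blei's (2001; see also Blei and Janson, 2004). Its counting proof, which goes back to Rudin (1960), extends to partial covers.

The third lemma takes the place of Bernstein's inequality in the bracketing argument.

**Lemma A.3.** *Let $PF^p=1$, and let $H$, $\lambda$ and $\mathcal G$ be as in Lemma A.2, with $\mathcal G$ nonrandom. Suppose that $0\le g\le b$ and $P_Gg\le aP_GF^p$ almost everywhere, for all $g\in\mathcal G$ and $G\in\mathcal K$. Then*
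$$\mathbb E\max_{g\in\mathcal G}\mathbb Q_mg\le C(a+\lambda b).$$

**Lemma A.4.** *For $h\in L^2(P)$, the series (2.2) converges in $L^2$, and $\mathbb E(\mathbb Wh)^2\le CPh^2$. The finite-dimensional distributions of $n^{r/2}\mathbb R_n$ on $L^2(P)$ converge to those of $\mathbb W$.*

## Appendix B. Proofs

We abbreviate van der Vaart and Wellner (1996) as VW.

### B.1 Lemma A.1

The measure $\mathbb P_n$ is the average of the copies of $\mathbb Q_m$ obtained by relabelling $[n]$. Likewise, $\mathbb Q_m$ is an average of copies of $\mathbb P_m^\circ$, one for each way of splitting $[km]$ into $m$ disjoint tuples of $I$. Jensen's inequality gives the first bound in (A.1) and the second in (A.2).

Call $(U_{\mathbf i(A)})_{\mathbf i\in I}$ the *layer* $A$. The layers are independent because the $I_a$ are disjoint. Hence $\mathbb Q_mP_Gh$ is the conditional expectation of $\mathbb Q_mh$ given the layers in $G$. Since $\Pi$ annihilates constants, $\mathbb Q_m\Pi$ is a signed sum of at most $C$ conditional expectations of $\mathbb Q_m-P$. This completes the proof of (A.2).

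Fix $G\notin\mathcal K$ and take an independent copy of each layer. For $G'\subset G$, let $\mathbf U^{G'}$ use the copies for the layers in $G\setminus G'$. Put
$$D_{\mathbf i}h=\sum_{G'\subset G}(-1)^{|G\setminus G'|}h(\mathbf U_{\mathbf i}^{G'}).$$
Then $h_G(\mathbf U_{\mathbf i})$ is the conditional expectation of $D_{\mathbf i}h$ given the original layers in $G$.

Exchange one variable $U_J$ of a layer $A\in G$ with its copy. This changes the sign of $D_{\mathbf i}$ when $\mathbf i(A)=J$, and leaves the other $D_{\mathbf i}$ unchanged. So $(D_{\mathbf i})_{\mathbf i\in I}$ has the same law as $(D_{\mathbf i}\prod_{A\in G}\varepsilon_{\mathbf i(A)})_{\mathbf i\in I}$. Each $\mathbf U^{G'}$ has the law of $\mathbf U$, and therefore
$$\mathbb E\Phi\Big(\sup_{h\in\mathcal H}|\mathbb Q_mh_G|\Big)\le\mathbb E\Phi\big(2^{|G|}\|\mathbb S_m^G\|_{\mathcal H}\big).$$
Applying convexity to the sum over $G\notin\mathcal K$ gives (A.1). ∎

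### B.2 Lemma A.2

Condition on the $U_J$ and write $g_{\mathbf i}=g(\mathbf U_{\mathbf i})$. Let $\zeta_J$ be independent and uniform on the unit circle. Put
$$\chi_{\mathbf i}=\prod_{A\in G}\zeta_{\mathbf i(A)},\qquad T=\sum_{\mathbf i\in I}g_{\mathbf i}\chi_{\mathbf i}.$$
We may take $\varepsilon_J=\operatorname{sign}\operatorname{Re}\zeta_J$. Then $\mathbb E[\zeta_J\mid\varepsilon_J]=\varepsilon_J\mathbb E|\operatorname{Re}\zeta_J|$. By Jensen's inequality, $\|\mathbb S_m^Gg\|_{2l}\le Cm^{-k}\|T\|_{2l}$ for every integer $l\ge1$.

Expand $T^l$ into monomials in the $\zeta_J$. For each $A\in G$, the monomial $\chi_{\mathbf i^1}\cdots\chi_{\mathbf i^l}$ determines the set $T_A=\{\mathbf i^1(A),\dots,\mathbf i^l(A)\}$, which has at most $l$ elements. Each $\mathbf i^j$ belongs to
$$\mathcal J=\{\mathbf i\in I:\mathbf i(A)\in T_A\text{ for all }A\in G\}.$$

Let $\mathcal J_A$ be the projection of $\mathcal J$ on the coordinates in $A$. The fractional form of Shearer's inequality (see Friedgut and Kahn, 1998) states that $|\mathcal J|\le\prod_A|\mathcal J_A|^{c_A}$ whenever $c_A\ge0$ and $\sum_{A\ni a}c_A\ge1$ for all $a\in[k]$. Take optimal weights for $G$ in (2.1). Complete them to a full cover by adding weights on singletons, of total at most $k-r$. This gives $|\mathcal J|\le l^\gamma m^{k-r}$.

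Each monomial thus arises from at most $(l^\gamma m^{k-r})^l$ sequences $(\mathbf i^1,\dots,\mathbf i^l)$. Distinct monomials are orthonormal, so the Cauchy–Schwarz inequality yields
$$\mathbb E|T|^{2l}\le(l^\gamma m^{k-r})^l\Big(\sum_{\mathbf i}g_{\mathbf i}^2\Big)^l.$$
Hence $\|\mathbb S_m^Gg\|_{2l}\le C(l^\gamma/m^r)^{1/2}\|g\|_{\mathbb Q_m,2}$. Take $l=\lceil H\rceil$. The maximum over $\mathcal G$ then costs a factor $|\mathcal G|^{1/(2l)}\le\sqrt e$. ∎

### B.3 Lemma A.3

Since $\mathcal K$ is closed under deletion of edges,
$$|g-\Pi g|\le Ca\sum_{G\in\mathcal K}P_GF^p.$$
The right side does not depend on $g$, and its integral is at most $Ca$. Let $x=\mathbb E\max_g\mathbb Q_mg\le b$. By (A.1), Lemma A.2 and $g^2\le bg$,
$$x\le Ca+\mathbb E\max_g|\mathbb Q_m\Pi g|\le Ca+C\sqrt{\lambda bx}.$$
Solving for $x$ gives the result. ∎

### B.4 Lemma A.4

For $\ell\ne0$, let $v_\ell=|V(G_\ell)|$ and
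$$T_n(\ell)=n^{-v_\ell/2}\sum_\varphi\prod_{A\in G_\ell}\psi_{\ell_A}(U_{\varphi(A)}),$$
where $\varphi$ runs over the injections of $V(G_\ell)$ into $[n]$.

Expand $\mathbb E\prod_{j\le d}T_n(\ell^j)$. Each choice of injections partitions the disjoint union of the $d$ vertex sets according to the images of the vertices. A partition with $b$ blocks occurs $n!/(n-b)!$ times. If a block is a singleton, some latent variable appears only once, and the expectation is zero. So only partitions into pairs contribute to the limit.

For a partition into pairs, each latent variable appears at most twice. The expectation is $1$ if each appears twice with the same label, and $0$ otherwise. In the first case, the pairing maps every edge to an edge with the same label. It therefore matches the connected components in pairs, taken from different factors $j$, through label-preserving isomorphisms. Conversely, every such matching contributes $1$.

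The limit is thus the sum, over pairings of components from different factors, of the products of the covariances $\mathbb EZ_\Gamma Z_{\Gamma'}$. By the diagram formula for Wick products (Janson, 1997, Theorem 3.12), it equals $\mathbb E\prod_jW_{\ell^j}$.

For connected $G_\ell$ the limits are Gaussian, so the method of moments gives joint convergence in law. For general $\ell$, the variable $W_\ell$ is a polynomial in the $Z_\Gamma$. By convergence of moments, $T_n(\ell)$ differs from the same polynomial in the $T_n(\Gamma)$ by a term tending to $0$ in $L^2$. Hence the $T_n(\ell)$ converge jointly to the $W_\ell$.

Now $\Pi\psi_\ell=\psi_\ell\mathbf 1\{G_\ell\notin\mathcal K\}$, and
$$n^{r/2}\mathbb P_n\psi_\ell=(1+o(1))\,n^{(r-v_\ell)/2}T_n(\ell).$$
This proves convergence, with second moments, for finite linear combinations of the $\psi_\ell$. Lemmas A.1 and A.2 give $n^r\mathbb E(\mathbb R_nh)^2\le CPh^2$ for all $h\in L^2(P)$. The bound passes to $\mathbb W$ on finite combinations, and all the claims follow by density. ∎

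### B.5 Theorem 2.1

We may assume $PF^p=1$. Almost surely, all the $P_GF(\mathbf U_{\mathbf i})$ are finite. On this event, dominated convergence shows that $\mathbb R_n$ is continuous along pointwise convergent sequences in $\mathcal F$. Suprema can therefore be taken over $\mathcal F_0$. We write $H_q=H(2^{-q})$, and $\mathbb S=\mathbb S_m^G$ for an arbitrary $G\notin\mathcal K$.

**First step: from moments to almost-sure bounds.** The variable $\mathbb P_nh$ is the conditional expectation of $h(\mathbf U_{(1,\dots,k)})$ given the events invariant under relabelling of $[n]$. So $\|\mathbb R_n\|_{\mathcal F}$ is a reverse submartingale, as in DDG. Let $\Phi\ge0$ be convex and nondecreasing, with $\Phi(x)>0$, and let $s\ge0$. Doob's inequality and the Borel–Cantelli lemma give
$$\sum_j\mathbb E\Phi\big(2^{js}\|\mathbb R_{k2^j}\|_{\mathcal F}\big)<\infty\quad\Longrightarrow\quad\limsup_nn^s\|\mathbb R_n\|_{\mathcal F}\le(2k)^sx\quad\text{a.s.}\tag{B.1}$$

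If $p=1$, either form of Assumption 3 gives $\mathbb E\|\mathbb P_m^\circ-P\|_{\mathcal F}\to0$ (VW, Section 2.4). Convergence in $L^1$ follows from (A.2). Almost-sure convergence then follows from the convergence theorem for reverse submartingales. From now on, $p>1$.

**Second step: Parts 1 and 3 under Assumption 3(i).** Condition on the $U_J$. For $q\ge0$, put
$$\lambda_q=H_q^\gamma/m^r,\qquad T_q=\lambda_q^{-1/p},\qquad\omega_q=\min(1,T_q/F),\qquad |g|_q^2=\mathbb Q_m(g^2\omega_q),$$
$$X_{q,m}=T_q^{p-2}|F|_q^2=\mathbb Q_m\min\big(F^2T_q^{p-2},\,FT_q^{p-1}\big).$$
Suppose that $|g|_q\le\eta|F|_q$. The Cauchy–Schwarz inequality gives
$$\sqrt{\lambda_q}\,\|g\mathbf 1\{F\le T_q\}\|_{\mathbb Q_m,2}\le\eta\lambda_q^\kappa\sqrt{X_{q,m}},\qquad
\mathbb Q_m|g|\mathbf 1\{F>T_q\}\le\frac{\eta|F|_q^2}{T_q}=\eta\lambda_q^\kappa X_{q,m}.\tag{B.2}$$
It also gives $\mathbb Q_m|g|\le\sqrt2\,\eta\|F\|_{\mathbb Q_m,2}$, because $\mathbb Q_m\omega_q^{-1}\le1+\mathbb Q_mF/T_q$ and $|F|_q^2\le\min(\mathbb Q_mF^2,T_q\mathbb Q_mF)$.

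Apply Assumption 3(i) to the probability measure proportional to $\omega_{q+1}\mathbb Q_m$. We obtain maps $\pi_q:\mathcal F\to\mathcal F$, with at most $e^{H_q}$ values, such that $|f-\pi_qf|_{q+1}\le2^{-q}|F|_{q+1}$. Given $q_1$, define
$$f_{q_1}=\pi_{q_1}f,\qquad f_{q-1}=\pi_{q-1}f_q\quad(1\le q\le q_1),\qquad f_{-1}=0.$$
The link $f_q-f_{q-1}$ takes at most $e^{H_q}$ values, and $|f_q-f_{q-1}|_q\le2^{1-q}|F|_q$.

Bound the part of this link on $\{F\le T_q\}$ by Lemma A.2, and the other part by $|\mathbb Sg|\le\mathbb Q_m|g|$. The remainder $\mathbb Q_m|f-f_{q_1}|$ tends to $0$ uniformly as $q_1\to\infty$. By (B.2),
$$m^{r\kappa}\big(\mathbb E_\varepsilon\|\mathbb S\|_{\mathcal F}^2\big)^{1/2}\le C\sum_{q\ge0}b_q\big(\sqrt{X_{q,m}}+X_{q,m}\big),\qquad b_q=2^{-q}H_q^{\gamma\kappa}.\tag{B.3}$$
We have $\mathbb EX_{q,m}\le PF^p=1$ and $\sum_qb_q\le2\int_0^1H^{\gamma\kappa}$. Together with (A.1), this proves Part 3.

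Now let $p<2$. As $m=2^j$ varies, $T_q$ follows a geometric progression with ratio $2^{r/p}$. Summing separately over $T_q\ge F$ and $T_q<F$ gives
$$\sum_j\mathbb EX_{q,2^j}\lesssim PF^p,\quad\text{uniformly in }q.$$
Let $\Phi(x)=x^2$ for $x\le1$, and $\Phi(x)=2x-1$ for $x>1$. This function is convex, while $y\mapsto\Phi(\sqrt y)$ is concave. Moreover, $\Phi(cx)\le c^2\Phi(x)$ for $c\ge1$, and $\Phi(\sqrt x+x)\le4x$. So (B.3) and Jensen's inequality imply
$$\mathbb E\Phi(m^{r\kappa}\|\mathbb S\|_{\mathcal F})\lesssim\sum_qb_q\,\mathbb EX_{q,m}.$$
By (A.1), the series in (B.1) converges for $s=r\kappa$. Since $x>0$ is arbitrary there, almost-sure convergence follows. Convergence in $L^1$ follows from Jensen's inequality and the monotonicity of $\mathbb E\|\mathbb R_n\|_{\mathcal F}$.

**Third step: reduction of the remaining claims.** It suffices to find, for each $\epsilon>0$, a nonrandom map $\pi:\mathcal F_0\to\mathcal F_0$ with finite range such that, for all $G\notin\mathcal K$,
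$$\limsup_m m^{r\kappa}\,\mathbb E\sup_{f\in\mathcal F_0}|\mathbb S(f-\pi f)|\le\epsilon.\tag{B.4}$$
Indeed, (A.1) transfers this bound to $\mathbb R_n$, up to a constant. The map extends to $\mathcal F$ with the same bound, because each $f$ is the limit of a sequence in $\mathcal F_0$ on which $\pi$ is constant.

If $p<2$, the second step applies to the finite range of $\pi$, and Part 1 follows. If $p=2$, the bound gives the finite-partition criterion for asymptotic tightness (VW, Theorem 1.5.6). Part 2 then follows from Lemma A.4.

**Fourth step: proof of (B.4) under Assumption 3(i), for $p=2$.** Under this assumption, $\mathcal F$ is totally bounded in $L^2(P)$, and $\{(f-g)^2:f,g\in\mathcal F_0\}$ satisfies the i.i.d. uniform LLN in mean. Both facts are shown in the proof of Theorem 2.5.2 of VW. Choose $\pi$ with $\|f-\pi f\|_{P,2}\le\delta$, and let $\delta_m=\sup_f\|f-\pi f\|_{\mathbb Q_m,2}$. By (A.2), $\limsup_m\mathbb E\delta_m^2\le\delta^2$.

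Given the $U_J$, let $\rho_qf$ be a nearest point to $f$ in a minimal $2^{-q}\|F\|_{\mathbb Q_m,2}$-net for $\|\cdot\|_{\mathbb Q_m,2}$. The links $\rho_qf-\rho_{q-1}f$ take at most $e^{2H_q}$ values, with norms at most $3\cdot2^{-q}\|F\|_{\mathbb Q_m,2}$. The differences $\rho_{q_0}f-\rho_{q_0}\pi f$ take at most $e^{2H_{q_0}}$ values, with norms at most $\delta_m+2^{1-q_0}\|F\|_{\mathbb Q_m,2}$. By Lemma A.2, the left side of (B.4) is at most
$$C\sum_{q\ge q_0}2^{-q}H_q^{\gamma/2}+CH_{q_0}^{\gamma/2}\delta.$$
Choose $q_0$ large, and then $\delta$ small.

**Fifth step: proof of (B.4) under Assumption 3(ii).** Intersect the partitions of $\mathcal F_0$ induced by brackets of conditional sizes $1,\dots,2^{-q}$. This gives nested partitions. The one at level $q+1$ has at most $e^{\bar H_q}$ cells, where $\bar H_q=\sum_{j\le q+1}H_j$. For fixed $\alpha>0$, a weighted maximum bounds this sum, and gives
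$$\bar H_q^\alpha\lesssim\sum_{j\le q+1}2^{(q-j)/2}H_j^\alpha.$$
Hence $\sum_q2^{-q}\bar H_q^{\gamma\kappa}<\infty$.

Let $\pi_qf$ be a fixed element of the level-$q$ cell of $f$. Let $\Delta_q=\Delta_qf$ be the minimum of $2F$ and the widths of the brackets defining that cell. Then $\Delta_q$ decreases with $q$ and bounds all differences within the cell. It also satisfies $P_{G'}\Delta_q^p\le2^{-qp}P_{G'}F^p$ for $G'\in\mathcal K$.

In this step, put $\lambda_q=\bar H_q^\gamma/m^r$ and $t_q=2^{-q}\lambda_q^{-1/p}$, so that $2^{-qp}=\lambda_qt_q^p$. At each point, let $\nu=\inf\{q\ge q_0:\Delta_q>t_q\}$. Then
$$f-\pi_{q_0}f=\sum_{q=q_0}^{q_1-1}(\pi_{q+1}f-\pi_qf)\mathbf 1\{\nu>q\}+\sum_{q=q_0}^{q_1}(f-\pi_qf)\mathbf 1\{\nu=q\}+(f-\pi_{q_1}f)\mathbf 1\{\nu>q_1\}.$$
The last term is bounded by $t_{q_1}$, which tends to $0$ as $q_1\to\infty$.

A term $g$ of the first sum depends on $f$ only through its level-$(q+1)$ cell. It satisfies $g^2\le\min(t_q^2,t_q^{2-p}\Delta_q^p)$. Lemma A.3 gives $\mathbb E\max_g\mathbb Q_mg^2\le C\lambda_qt_q^2$. Lemma A.2 then gives
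$$\mathbb E\max_g|\mathbb Sg|\le C\lambda_qt_q.$$

A term of the second sum is bounded in absolute value by $h=\Delta_q\mathbf 1\{\nu=q\}$, which depends only on the level-$q$ cell. For $q>q_0$, we have $h\le\min(t_{q-1},t_q^{1-p}\Delta_q^p)$. By Lemma A.3,
$$\mathbb E\max_h\mathbb Q_mh\le C(\lambda_qt_q+\lambda_{q-1}t_{q-1}).$$
For $q=q_0$, we have $h\le t_{q_0}^{1-p}(2F)^p\mathbf 1\{2F>t_{q_0}\}$. The integral of this bound is $o(m^{-r\kappa})$.

Finally, $\lambda_qt_q=m^{-r\kappa}2^{-q}\bar H_q^{\gamma\kappa}$. So the left side of (B.4), for $\pi=\pi_{q_0}$, is at most $C\sum_{q\ge q_0}2^{-q}\bar H_q^{\gamma\kappa}$. This tends to $0$ as $q_0\to\infty$. ∎

### B.6 Theorem 2.2

Use the second pattern of Table 1 with $s=2$. Then $r=\gamma=2$, and the supremum in (2.3) equals $\sqrt n\|\mathbb R_n\|_{\mathcal F}$. In case (a), apply Theorem 2.1 with $p=4/3$, for which $r\kappa=\gamma\kappa=1/2$.

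In case (b), let $m=2^j$. The logarithm of the bracketing number at size $\eta$ is $O(\eta^{-2})$. So there is a map $\pi$ on $\mathcal F_0$, with $\exp(O(m^{1/4}))$ values, such that $\|f-\pi f\|_{P,2}\le m^{-1/8}$. Write
$$f=\pi f+(f-\pi f)\mathbf 1\{F>\sqrt m\}+(f-\pi f)\mathbf 1\{F\le\sqrt m\}.$$
By Lemmas A.1 and A.2, the expected supremum of $\sqrt m|\mathbb R_{km}|$ over the first terms is $O(m^{-1/4})$. Over the second terms, it is at most $C\sqrt m\,PF\mathbf 1\{F>\sqrt m\}$. Both bounds are summable in $j$.

Let $Z_m$ be the supremum of $\sqrt m|\mathbb P_m^\circ-P|$ over the third terms. The class $\mathcal F$ is Donsker (Ossiander, 1987), so it is asymptotically equicontinuous in mean (VW, Section 2.3). Since also $\sqrt m\,PF\mathbf 1\{F>\sqrt m\}\to0$, we have $\mathbb EZ_m\to0$.

We use the following case of Theorem 3.1 of Einmahl and Li (2008). If $S$ is a sum of independent centered vectors $X_i$ in a separable Banach space, and $\Lambda^2$ is the largest variance of a norm-one linear functional of $S$, then
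$$\Pr(\|S\|\ge2\mathbb E\|S\|+x)\le e^{-x^2/(3\Lambda^2)}+Cx^{-3}\sum_i\mathbb E\|X_i\|^3.$$
Applying it to finite subclasses and passing to the limit gives
$$\Pr(Z_m>2\mathbb EZ_m+x)\le e^{-x^2m^{1/4}/3}+Cx^{-3}m^{-1/2}PF^3\mathbf 1\{F\le\sqrt m\}.$$
The sum over $m=2^j$ of $m^{-1/2}PF^3\mathbf 1\{F\le\sqrt m\}$ is at most $CPF^2$. Integrating in $x$ shows that $\sum_j\mathbb E(Z_{2^j}-\epsilon)_+<\infty$ for every $\epsilon>0$. By Lemma A.1 and the two earlier bounds, the series in (B.1) converges for $s=1/2$ and $\Phi(x)=(x-\epsilon)_+$. This proves (2.3).

The equivalence for weak convergence is immediate from (2.3). If $PF^2<\infty$, Theorem 2.1 with $\mathcal K=\{\emptyset\}$ shows that $\mathbb G_n$ converges. So $\{\dot f\}$ is a Donsker class with a square-integrable envelope. Such classes satisfy the compact law of the iterated logarithm (Dudley and Philipp, 1983), and (2.3) transfers it to $\mathbb G_n$. ∎

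### B.7 Theorem 3.1

**First step: the dual program.** Let $G\notin\mathcal K$ attain the maximum in (2.1), and put $V=V(G)$. The inner problem minimizes $\sum_Ac_A$ subject to
$$c_A\ge0,\qquad 0\le y_a\le1,\qquad y_a\le\sum_{A\ni a}c_A,\qquad\sum_{a\in V}y_a\ge r.$$
Attach multipliers $x_a$ and $t$ to the last two constraints. The dual maximizes $rt-\sum_a(t-x_a)_+$ over $t,x_a\ge0$ with $\sum_{a\in A}x_a\le1$ for $A\in G$. Replacing $x_a$ by $\min(x_a,t)$, we obtain
$$0\le x_a\le t,\qquad\sum_{a\in A}x_a\le1\quad(A\in G),\qquad\gamma=rt-\sum_{a\in V}(t-x_a).\tag{B.5}$$
In particular, $t>0$.

**Second step: one scale.** Let $Y_{\mathbf i}=\mathbf U_{\mathbf i}$. For $j\ge1$, put $n_j=k\lceil288k2^{jt}\rceil$. Choose disjoint sets of *sites* $S_a\subset[n_j]$, for $a\in V$, with $|S_a|=\lceil288k2^{jx_a}\rceil$. From a uniform variable $u$, generate independent variables $\xi_j(u)$ and $\sigma_j(u)$, uniform on $\{-1,1\}$ and $[n_j]$ respectively. Let
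$$B_j=\{\sigma_j(u_{\{a\}})\in S_a\text{ for all }a\in V\},\qquad\beta_j=P(B_j).$$
By (B.5), $n_j^r\beta_j\ge2^{j\gamma}/C$.

For each collection $s$ of maps $s_A:\prod_{a\in A}S_a\to\{-1,0,1\}$, $A\in G$, define
$$g_{j,s}(u)=\mathbf 1_{B_j}(u)\prod_{A\in G}\xi_j(u_A)\,s_A\big((\sigma_j(u_{\{a\}}))_{a\in A}\big).$$
By (B.5), there are at most $\exp(C2^j)$ such functions. Integrating out any $u_A$ with $A\in G$ gives zero. No member of $\mathcal K$ contains $G$, so these functions are centered and $\mathcal K$-degenerate.

Place each unit $i\le n_j$ at the site $\sigma_j(U_{\{i\}})$. Let $M_a$ count the sites of $S_a$ holding exactly one unit. Then $\mathbb EM_a\ge|S_a|/e$. Resampling one unit changes $M_a$ by at most $2$, and changes it with probability at most $2|S_a|/n_j$. The Efron–Stein inequality thus gives $\operatorname{Var}M_a\le4|S_a|$. By Chebyshev's inequality,
$$\Pr(M_a<|S_a|/6)\le144/|S_a|\le1/(2k).$$

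Choose $s$ as follows. If each site in the argument of $s_A$ holds exactly one unit, let its value be $\xi_j(U_J)$, where $J$ is the set of those units. Otherwise let its value be $0$. Then $g_{j,s}(\mathbf U_{\mathbf i})$ equals $1$ if every $i_a$, $a\in V$, is alone at a site of $S_a$, and equals $0$ otherwise. So, with probability at least $1/2$,
$$\max_s\mathbb P_{n_j}g_{j,s}\ge\prod_{a\in V}\frac{M_a}{n_j}\ge6^{-k}\beta_j.\tag{B.6}$$

**Third step: all scales.** Let $\eta_j=j^32^{-j\gamma\kappa}$. Choose $j_0$ such that $\eta_j$ is decreasing and at most $1$ for $j\ge j_0$. Put
$$\mathcal F=\{0\}\cup\{\eta_jj^{-2}\beta_j^{-1/p}g_{j,s}:j\ge j_0,\ s\},\qquad F=\sum_{j\ge j_0}j^{-2}\beta_j^{-1/p}\mathbf 1_{B_j}.$$
Then $\|F\|_{P,p}\le\sum_jj^{-2}<\infty$. We remove from $\mathcal Y$ the null set where $F$ is infinite.

All functions of scale greater than $j$ lie between $-\eta_{j+1}F$ and $\eta_{j+1}F$. So both entropies satisfy $H(\eta)\le C2^j$ for $\eta\ge2\eta_{j+1}$. The first claim follows, because $\sum_j\eta_j2^{j\alpha}<\infty$ for $\alpha<\gamma\kappa$.

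By (B.6), with probability at least $1/2$,
$$n_j^{r\kappa}\|\mathbb P_{n_j}-P\|_{\mathcal F}\ge6^{-k}j\,2^{-j\gamma\kappa}(n_j^r\beta_j)^\kappa\ge j/C.$$
This proves the second claim. ∎

### B.8 Proposition 3.1

Let $Y_{\mathbf i}=\mathbf U_{\mathbf i}$, and let $\xi_l(u)\in\{-1,1\}$ encode the $(l+1)$-th binary digit of $u$. The class consists of the functions
$$f_{l,D}(u)=\mathbf 1_D(u_{\{1\}})\prod_{A\in\mathcal A}\xi_l(u_A),$$
where $l\ge1$ and $D$ is a dyadic interval of length $2^{-l}$. Integrating out any coordinate gives zero, so the class is centered and $\mathcal K$-degenerate.

Fewer than $2^{j+1}$ functions have $l\le j$. The others lie in the $2^j$ brackets $\pm\mathbf 1_{D'}(u_{\{1\}})$, where $D'$ is dyadic of length $2^{-j}$. These brackets have $L^2(P)$ size $2^{1-j/2}$. This gives the bound $O(\eta^{-2})$.

Fix $n$. Almost surely, there are infinitely many $l$ such that $\xi_l(U_J)=1$ for all the latent variables with $J\subset[n]$. For such an $l$, and $D\ni U_{\{1\}}$, we have $\mathbb P_nf_{l,D}\ge1/n$. Since $r\ge2$, it follows that for every $j$,
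$$\sup_{l\ge j,\,D}|n^{r/2}\mathbb P_nf_{l,D}|\ge1\quad\text{almost surely}.$$
By the portmanteau theorem, a weak limit would satisfy the same inequality. By Lemma A.4, it would have the finite-dimensional distributions of $\mathbb W$.

The hypergraph $\mathcal A$ is connected, so $\mathbb Wf_{l,D}$ is Gaussian, with variance at most $C2^{-l}$. Hence $\sum_{l,D}\mathbb E(\mathbb Wf_{l,D})^4<\infty$, and $\sup_{l\ge j,D}|\mathbb Wf_{l,D}|\to0$ almost surely as $j\to\infty$. This is a contradiction. ∎
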